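\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE \bf Optimal convergence radius for uniformly nondegenerate zero-residual least-squares: lower bounds and the modified projected Gauss-Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine from how far a solvable nonlinear system over a closed convex set can be solved with few evaluations. We assume that, on the feasible set, the Jacobian is $L$-Lipschitz and has full column rank, with smallest singular value at least $\sigma$. We prove that the modified projected Gauss-Newton method, with a fixed regularization parameter of at least $10L$, converges to the solution from every feasible point at distance less than $(\pi/2+\sqrt2)\sigma/L$. For any larger constant, every randomized algorithm needs, in the worst case, a number of evaluations exponential in the dimension. This happens already with one surplus equation and no constraints, and for square systems on a thin box. At relative margin $\eta$ below the radius, the method reaches accuracy $\epsilon$ in $\mathcal O(\log(1/\eta)+\log\log(1/\epsilon))$ iterations. Finally, we show that this count is optimal among deterministic algorithms using residuals and Jacobians, for overdetermined systems in dimension at least $\log(1/\eta)$.
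\end{abstract}

\section{INTRODUCTION}
\noindent Power flow analysis and parameter identification from exact data lead to problems of the form:
\begin{align}\label{eq:pb}
\min_{x\in\CC}\|F(x)\|,
\end{align}
where $\CC\subseteq\R^n$ is closed and convex, and $F:\R^n\to\R^m$ has an $L$-Lipschitz Jacobian $J$ and a zero $x^*\in\CC$. Nabou, Toma and Necoara \cite{NTN} treat \eqref{eq:pb} with the Modified Projected Gauss-Newton method (MPG-N), which iterates the map:
\begin{align}\label{eq:T}
T_M(x)=\arg\min_{y\in\CC}\|F(x)+J(x)(y-x)\|+\frac M2\|y-x\|^2.
\end{align}
For $\CC=\R^n$ this is the scheme of Nesterov \cite{Nes}, who showed that it finds a zero from any starting point when $J$ is uniformly surjective. In \cite{NTN}, constraints and surplus equations are allowed and nondegeneracy is dropped. The conclusion is weaker: limit points are stationary, and rates follow from the Kurdyka-Lojasiewicz (KL) property. The experiments in \cite{NTN}, however, plant a zero and test whether the method reaches it.

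Guarantees of reaching the zero are usually local. If $\sigma$ bounds the singular values of $J(x^*)$ from below, Newton's method has the sharp radius $2\sigma/(3L)$ \cite{TW}; see \cite{FGO,SV} for Gauss-Newton and proximal versions. If the bound holds on all of $\CC$, which is the stronger hypothesis used here, the classical Newton-Mysovskikh argument gives $2\sigma/L$ \cite{Deu}. Chavent \cite{Cha} excludes spurious stationary points by bounding the angle through which the image of a segment can turn, and Lemma \ref{lem:angle} below starts from his idea.

Lower bounds for Gauss-Newton methods are recent. Yudin and Gasnikov \cite{YG} proved that the $\mathcal O(k^{-1/2})$ stationarity rate and Nesterov's global estimate are optimal among methods that move in the span of the observed Jacobian rows. They also discuss a $\log\log(1/\epsilon)$ lower bound of Shi and Wang. The span argument does not apply when $J$ has full column rank, since the span is then $\R^n$ after one query. Su, Zhang and Zhao \cite{SZZ} obtained an exponential lower bound for finding a stationary point of a function with uniformly nondegenerate Hessian, when the oracle is confined to a ball.

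\medskip
\noindent This leaves the following question: if nondegeneracy is restored in the setting of \cite{NTN}, how much of Nesterov's conclusion can be recovered? We answer it for Jacobians satisfying $\|J(x)v\|\ge\sigma\|v\|$ on $\CC$. Suppose that $\|x_0-x^*\|\le\rho\sigma/L$, and let:
\begin{align*}
\rho_*=\frac\pi2+\sqrt2=2.985\ldots
\end{align*}
If $\rho=\rho_*-\eta$, then MPG-N with $M=10L$ reaches the residual $\epsilon\sigma^2/L$ in $\mathcal O(\log(1/\eta)+\log\log(1/\epsilon))$ iterations, independently of $n$, $\CC$ and $\|J\|$ (Theorem \ref{th:up}). If $\rho>\rho_*$ and $m\ge n\ge3$, then every randomized algorithm needs at least $(\rho/\rho_*)^{(n-2)/10}-1$ evaluations in the worst case (Theorem \ref{th:exp}). Restarting MPG-N matches this up to the constant in the exponent and lower-order factors (Theorem \ref{th:multi}). Finally, for small $\eta,\epsilon$ and $m>n\ge\log(1/\eta)$, no deterministic algorithm using $F$ and $J$ improves the order of the first bound (Theorem \ref{th:log}). Thus, on this class, both the radius and the iteration count of MPG-N are optimal.

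\medskip
\noindent\textit{Content.} Section \ref{sec:pre} fixes the problem class, Section \ref{sec:alg} analyzes MPG-N, Section \ref{sec:low} proves the lower bounds, and Section \ref{sec:pf} relates the results to power flow.

\section{Notations and preliminaries}\label{sec:pre}
\noindent Vector norms are Euclidean, matrix norms are operator norms, $B(x,r)$ is a closed ball and $t_+=\max(t,0)$.

\begin{assumption}\label{ass}
The map $F$ is continuously differentiable, $F(x^*)=0$ for some $x^*\in\CC$, and there are $L,\sigma>0$ such that, for all $x,y\in\CC$ and $v\in\R^n$:
\begin{align*}
\|J(x)-J(y)\|\le L\|x-y\|,\qquad \|J(x)v\|\ge\sigma\|v\|.
\end{align*}
\end{assumption}

\noindent Replacing $F$ by $(L/\sigma^2)F(\sigma x/L)$ multiplies distances by $L/\sigma$, replaces $M$ by $M/L$ in \eqref{eq:T}, and gives $L=\sigma=1$. \emph{We use this normalization unless stated otherwise.} Then:
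\begin{align}\label{eq:taylor}
\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac12\|y-x\|^2\quad\forall x,y\in\CC.
\end{align}
Our examples are $C^1$, and $C^2$ away from finitely many spheres or hyperplanes. For such maps, $J$ is $L$-Lipschitz on a convex body whenever $\|D^2F[\xi,\xi]\|\le L\|\xi\|^2$ there, because each $\ip{s}{D^2F}$ is a symmetric form.

\begin{definition}
The class $\mathcal P(n,m,\rho)$ consists of the triples $(F,\CC,x_0)$ satisfying Assumption \ref{ass} with $L=\sigma=1$, $x_0\in\CC$ and $\|x_0-x^*\|\le\rho$. An algorithm knows $\CC$, $x_0$ and $\rho$, and may query $(F(z),J(z))$ at any $z\in\R^n$. It \emph{reaches accuracy} $\epsilon$ if it returns $\hat x\in\CC$ with $\|F(\hat x)\|\le\epsilon$. A randomized algorithm must do so with probability at least $1/2$ on each instance.
\end{definition}

\noindent Both the upper and the lower bounds come from one path in the complex plane:
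\begin{align*}
W(s)=\begin{cases}e^{is},&0\le s\le\pi/2,\\ \pi/2-s+i,&s\ge\pi/2.\end{cases}
\end{align*}
It satisfies $|W|\ge1$ and $|W'|=1$. Let $c=\Re W$ and $\Phi(t)=\int_0^tc(s)\,ds$. Thus $\Phi(t)=\sin t$ for $t\le\pi/2$, and $\Phi(t)=1-\frac12(t-\pi/2)^2$ afterwards. The function $\Phi$ is concave, $\Phi(\pi/2)=1$, and its positive zero is $\rho_*$. Hence:
\begin{align}\label{eq:Phi}
\tfrac12\min(t,\rho_*-t)\le\Phi(t)\le t\quad\forall t\in[0,\rho_*].
\end{align}
For $n\ge2$, a cap of angular radius $\arcsin q$ on the unit sphere of $\R^n$ has normalized measure $q^{n-1}I(q)/(2I(1))$, where $I(q)=\int_0^1s^{n-2}(1-q^2s^2)^{-1/2}ds$. Since $1/n\le I(q)\le I(1)\le\pi/2$, we have:
\begin{align}\label{eq:cap}
\frac{q^{n-1}}{\pi n}\le\text{measure of the cap}\le\frac{q^{n-1}}2.
\end{align}

\section{Modified Projected Gauss-Newton method}\label{sec:alg}
\noindent We study the method in the following form.
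\begin{center}
\fbox{\parbox{8cm}{\textbf{MPG-N algorithm}\\
Given $x_0\in\CC$ and $\bar M\ge10$, for $k\ge0$ take any $M_k\in[10,\bar M]$ and set $x_{k+1}=T_{M_k}(x_k)$.}}
\end{center}
The choice $M_k=10$ is an admissible run of the algorithm in \cite{NTN}, with the parameters called there $L_0=L_F=10$ and $\delta\le9$, since $L_F$ may be any valid Lipschitz constant.

\subsection{Convergence analysis}
\noindent Since $\|J\|$ is not bounded, the initial residual can be arbitrarily large. We therefore track the distance to $x^*$. The first lemma limits how fast the Jacobian can turn a vector.

\begin{lemma}\label{lem:angle}
Let Assumption \ref{ass} hold. Let $x,z\in\CC$, $\|p\|=1$ and $T=J(x)p/\|J(x)p\|$. Then:
\begin{align}\label{eq:angle}
\ip{T}{J(z)p}\ge c(\|z-x\|).
\end{align}
Moreover, if $y\in\CC$ and $E=\|y-x^*\|\le\pi$, then $\|F(y)\|\ge2E/\pi$.
\end{lemma}
\begin{proof}
Parametrize $[x,z]$ by arc length $s$, and let $w(s)$ be the value of $Jp$ along it. Then $w$ is $1$-Lipschitz and $\|w\|\ge1$. The curve $w/\|w\|$ is the projection of $w$ onto the unit ball, so it is also $1$-Lipschitz. Hence the angle between $T$ and $w(s)$ is at most $s$, and $\ip{T}{w(s)}\ge\cos s$ for $s\le\pi/2$. Afterwards this product decreases at rate at most one. This proves \eqref{eq:angle}.

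For $E>0$, apply \eqref{eq:angle} with $x=(y+x^*)/2$ and $p=(y-x^*)/E$, and integrate over $[x^*,y]$. We get $\ip{T}{F(y)}\ge2\sin(E/2)\ge2E/\pi$.
\end{proof}

\medskip
\noindent For $x,y\in\CC$, we denote in the rest of this section:
\begin{gather*}
d=y-x,\qquad \ell=F(x)+J(x)d,\\
D=\|x-x^*\|,\quad E=\|y-x^*\|,\quad\Delta=D^2-E^2.
\end{gather*}
The next estimate has no error term linear in $\|d\|$. This is what allows a fixed $M$ to work up to the critical radius.

\begin{lemma}\label{lem:two}
Let Assumption \ref{ass} hold and $D,E>0$. Let $p=(x^*-y)/E$ and $T=J(x)p/\|J(x)p\|$. Then:
\begin{align*}
\ip T\ell\le\Big(\frac12+\frac E4\Big)\|d\|^2+\frac E{12}\Delta_+-\frac ED\Phi(D).
\end{align*}
\end{lemma}
\begin{proof}
Let $z_t=y+t(x^*-y)$, so that $F(y)=-E\int_0^1J(z_t)p\,dt$. By \eqref{eq:taylor} and \eqref{eq:angle}:
\begin{align*}
\ip T\ell\le\tfrac12\|d\|^2-E\int_0^1c(\|z_t-x\|)\,dt.
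\end{align*}
We have $\|z_t-x\|^2=t^2D^2+(1-t)\|d\|^2+t(1-t)\Delta$. Since $0\le-c'(s)\le s$, the function $q\mapsto c(\sqrt q)$ is nonincreasing and $\frac12$-Lipschitz. Therefore:
\begin{align*}
c(\|z_t-x\|)\ge c(tD)-\tfrac12(1-t)\|d\|^2-\tfrac12t(1-t)\Delta_+.
\end{align*}
Integrating in $t$ gives the statement.
\end{proof}

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} hold, $M\ge10$, $D<\rho_*$ and $y=T_M(x)$. Then:
\begin{enumerate}
\item $\max(E,\|F(y)\|)\le MD^2$.
\item $E\le D-\min(D,\rho_*-D)/(16M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $D>0$. Write $J=J(x)$ and $r=\|\ell\|$. By optimality of $y$, there is $s$ with $\|s\|\le1$, $\ip s\ell=r$ and $\ip{J^Ts+Md}{x^*-y}\ge0$. As $2\ip d{x^*-y}=\Delta-\|d\|^2$, this reads:
\begin{align}\label{eq:A}
M\Delta\ge M\|d\|^2-2\ip s{J(x^*-y)}.
\end{align}
Further, $J(x^*-y)=e-\ell$, where $e=F(x)+J(x^*-x)$ has norm at most $D^2/2$ by \eqref{eq:taylor}. Thus:
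\begin{align}\label{eq:B}
M\|d\|^2+2r\le D^2+M\Delta.
\end{align}
In particular, $E^2\le1.1D^2<\pi^2$. Lemma \ref{lem:angle}, \eqref{eq:taylor} and \eqref{eq:B} now give:
\begin{align}\label{eq:C}
\frac{2E}\pi\le\|F(y)\|\le r+\frac{\|d\|^2}2\le\frac{M+1}2D^2,
\end{align}
which implies the first statement.

Next, we claim that $M\Delta\ge D\Phi(D)/4$. Suppose not. Then $M\Delta<D^2/4$, so $E\ge0.98D$, and \eqref{eq:B} yields $\|d\|^2\le D^2/8$ and $r\le5D^2/8$. From \eqref{eq:C} and $D<3$ we get:
\begin{align*}
r\ge1.96D/\pi-D^2/16\ge0.43D>0.
\end{align*}
Hence $s=\ell/r$. Take $T$ as in Lemma \ref{lem:two} and put $\kappa=\|J(x^*-y)\|/r\ge E/r\ge1/2$. Then \eqref{eq:A} becomes:
\begin{align}\label{eq:D}
M\Delta\ge M\|d\|^2-2\kappa\ip T\ell.
\end{align}
If $\ip T\ell>0$, then $\|J(x^*-y)\|=\ip T{e-\ell}\le D^2/2$, and so $\kappa\le7/2$. If $\ip T\ell\le0$, then \eqref{eq:D} stays true when $\kappa$ is decreased. In both cases \eqref{eq:D} holds with some $\kappa\in[1/2,7/2]$. We insert Lemma \ref{lem:two} and use $7(1/2+\pi/4)<10$ and $7\pi/12<2$ to obtain:
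\begin{align*}
M\Delta+2\Delta_+\ge0.98\,\Phi(D)>0.
\end{align*}
It follows that $M\Delta\ge0.8\,\Phi(D)>D\Phi(D)/4$, a contradiction. The claim gives $D-E\ge\Delta/(2D)\ge\Phi(D)/(8M)$, and \eqref{eq:Phi} proves the second statement.
\end{proof}

\begin{theorem}\label{th:up}
Let Assumption \ref{ass} hold, $\eta\in(0,1]$ and $\|x_0-x^*\|\le\rho_*-\eta$. Then, for MPG-N with $M_k\in[10,\bar M]$, the distance $\|x_k-x^*\|$ decreases to zero. For $\epsilon\in(0,0.1]$, this distance and $\|F(x_k)\|$ are at most $\epsilon$ after
\begin{align*}
\mathcal O\big(\bar M\log(\bar M/\eta)+\log\log(1/\epsilon)\big)
\end{align*}
iterations, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $D_k=\|x_k-x^*\|$ and apply Lemma \ref{lem:step}. While $D_k\ge\rho_*/2$, each iteration multiplies $\rho_*-D_k$ by at least $1+1/(16\bar M)$. Afterwards it multiplies $D_k$ by at most $1-1/(16\bar M)$. Thus $\bar MD_k\le1/2$ after $\mathcal O(\bar M\log(\bar M/\eta))$ iterations. From then on we use $\bar MD_{k+1}\le(\bar MD_k)^2$ and $\|F(x_{k+1})\|\le\bar MD_k^2$.
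\end{proof}

\medskip
\noindent The regularization is needed for this radius. For $M=0$, optimality gives $\ip\ell{J(x^*-y)}\ge0$, hence $E\le\|e\|\le D^2/2$ and convergence for $D<2$. This is sharp: for $F(0)=0$ and $F'(t)=1+(2-|t|)_+$, the undamped method cycles between $2$ and $-2$.

\section{Lower bounds}\label{sec:low}
\subsection{Exponential cost beyond the radius}
\noindent We hide the zero in a ball that misses $x_0$. The counting argument is standard, see \cite{NY}.

\begin{lemma}\label{lem:hide}
Let $2\le n'\le n$ and $0<R<P$, and let $x'$ denote the first $n'$ coordinates of $x$. Suppose that, for each unit $u\in\R^{n'}$, the map $F_u$ equals $F_0$ outside $\{x:\|x'-Pu\|\le R\}$, and that $\|F_0\|\ge1$ on $\CC$. If a randomized algorithm reaches accuracy $\epsilon<1$ on every $F_u$ with at most $N$ queries, then $N+1\ge(P/R)^{n'-1}$.
\end{lemma}
\begin{proof}
Fix the random seed and run the algorithm on $F_0$. It can succeed on $F_u$ only if one of these queries, or the output, satisfies $\|x'-Pu\|\le R$. This forces the angle between $x'$ and $u$ to be at most $\arcsin(R/P)$. For uniform $u$, \eqref{eq:cap} bounds the probability of success by $\frac12(N+1)(R/P)^{n'-1}$. It remains to average over the seed.
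\end{proof}

\medskip
\noindent The main step is to bend a flat sheet until it passes through the origin, using only a bounded region and losing nothing in $L$ or $\sigma$.

\begin{lemma}\label{lem:bump}
Let $\rho\ge\rho_*$. There exist $a>2$ and $P\ge R>0$ with $P/R\ge(\rho/\rho_*)^{1/10}$, strictly if $\rho>\rho_*$, such that the following holds. For each unit $u\in\R^n$ there is a map $F_u:\R^n\to\R^{n+1}$ that satisfies Assumption \ref{ass} on $\R^n$ with $L=\sigma=1$ and $x^*=\rho u$, and equals $(x,a)$ outside $B(Pu,R)$.
\end{lemma}
\begin{proof}
For $b\ge0$ let $l=\sqrt{2+2b}$, $S=\pi/2+l$ and $a=1+l$, so that $\int_0^SW=-b+ia$. Choose $b$ such that $S+b=\rho$. We have:
\begin{align}\label{eq:S}
2\rho\le S^2\le\rho\rho_*.
\end{align}
The first inequality follows from $2\rho=l^2+2l+\pi-2$. The second is an equality at $b=0$, and the derivatives of its sides in $b$ satisfy $2+\pi/l\le\rho_*(1+1/l)$. Put $R=5S$ and $P=R+b$. Bernoulli's inequality and \eqref{eq:S} give $P/R\ge(1+b/S)^{1/5}\ge(\rho/\rho_*)^{1/10}$, strictly if $b>0$.

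Define a $C^1$ profile $\Gamma=A+iH$ by:
\begin{align*}
\Gamma(r)&=r+ia,&&r\ge5S,\\
\Gamma'(r)&=W(S-|r-4S|),&&3S\le r\le5S,\\
\Gamma(r)&=r+\rho(3t-t^3)-ia,&&t=r/(3S)\in[0,1].
\end{align*}
The pieces fit, because integration from $5S$ gives $\Gamma(4S)=P$ and $\Gamma(3S)=3S+2\rho-ia$, and $\Gamma'=1$ at $3S$ and $5S$. Let $K=(\Gamma'-A/r)/r$. We claim that:
\begin{align}\label{eq:prof}
|\Gamma'|\ge1,\quad A/r\ge1,\quad|\Gamma''|\le1,\quad|K|\le4/9.
\end{align}
This is clear for $r\ge5S$. For $r\le3S$, the first two bounds are clear, and the others follow from $|\Gamma''|=2\rho t/(3S^2)$, $|K|=2\rho t/(9S^2)$ and \eqref{eq:S}. On $[3S,5S]$, the first and third are properties of $W$. There $A'\le1$, so $0\le A-r\le2\rho\le S^2$. Together with $|\Gamma'-1|\le S$, this gives $|K|\le(S+S/3)/(3S)=4/9$.

Now rotate the profile: $G(y)=(A(r)\theta,H(r))$, where $r=\|y\|$ and $\theta=y/r$. This map is polynomial near $y=0$. Identify the plane spanned by $(\theta,0)$ and $(0,1)$ with $\mathbb C$. For $\xi=\alpha\theta+v$ with $v\perp\theta$, differentiation gives the orthogonal decompositions:
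\begin{equation}\label{eq:DG}
\begin{aligned}
DG\,\xi&=\alpha\Gamma'\oplus(A/r)v,\\
D^2G[\xi,\xi]&=(\alpha^2\Gamma''+\|v\|^2K)\oplus2\Re(\alpha K)v.
\end{aligned}
\end{equation}
Hence $\|DG\,\xi\|\ge\|\xi\|$. Using only $|\Gamma''|\le1$ and $|K|\le1/2$, we also get:
\begin{align}\label{eq:D2}
\|D^2G[\xi,\xi]\|^2\le\big(|\alpha|^2+\tfrac12\|v\|^2\big)^2+|\alpha|^2\|v\|^2\le\|\xi\|^4.
\end{align}
Set $F_u(x)=(Pu,0)+G(x-Pu)$. It equals $(x,a)$ outside $B(Pu,R)$. It vanishes at $\rho u$, since $\rho u-Pu=-4Su$ and $\Gamma(4S)=P$.
\end{proof}

\medskip
\noindent For these maps $T_M(0)=0$ for all $M>0$. The case $\rho=\rho_*$ therefore shows that Theorem \ref{th:up} fails for $\eta=0$. For $\rho>\rho_*$, the objective equals $(a^2+\|x\|^2)^{1/2}$ near the origin. So it has the KL property there, with the exponent for which \cite{NTN} gives a linear rate, while the residual stays above $2$.

\begin{theorem}\label{th:exp}
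Let $\rho>\rho_*$, $\epsilon<1$ and $n\ge3$. If a randomized algorithm reaches accuracy $\epsilon$ on $\mathcal P(n,m,\rho)$ with at most $N$ queries, then:
\begin{enumerate}
\item For $m>n$, $N+1\ge(\rho/\rho_*)^{(n-1)/10}$. This holds for every fixed $\CC\supseteq B(x_0,\rho)$, including $\R^n$.
\item For $m=n$, $N+1\ge(\rho/\rho_*)^{(n-2)/10}$. This holds for some fixed box $\CC$ with nonempty interior.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $x_0=0$. The first statement follows from Lemmas \ref{lem:hide} and \ref{lem:bump}, after adding zero components if $m>n+1$.

For the second, we thicken the construction in dimension $n-1$. Take the profile for some $\rho'\in(\rho_*,\rho)$, so close to $\rho$ that still $P/R>(\rho/\rho_*)^{1/10}$. Extend $A$ oddly and $H$ evenly to $r<0$. Convolve them with a smooth even probability density supported in $[-\delta,\delta]$, and call the result $\Gamma_\delta=A_\delta+iH_\delta$. Then $|\Gamma_\delta''|\le1$, $|\Gamma_\delta'-\Gamma'|\le\delta$ and $|A_\delta-A|\le\delta r$. On $[0,3S-\delta]$ the convolution only adds a real multiple of $r$, which leaves $K$ unchanged. Elsewhere $K$ changes by at most $2\delta/r$. Thus, for small $\delta$, \eqref{eq:prof} gives $|\Gamma_\delta'|\ge1-\delta$, $A_\delta/r\ge1-\delta$ and $|K_\delta|\le1/2$.

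For $(y,z)\in\R^{n-1}\times\R$, define:
\begin{align*}
Z&=\Gamma_\delta(r)+iz\Gamma_\delta'(r)-\tfrac12z^2\Gamma_\delta''(r),\\
G(y,z)&=((\Re Z)\theta,\Im Z).
\end{align*}
This map is smooth, being polynomial near $y=0$, and it equals $(y,z+a)$ for $r\ge R+\delta$. At $z=0$, its derivatives in the direction $(\alpha_1\theta+v,\alpha_2)$ are given by \eqref{eq:DG} for $\Gamma_\delta$, with $\alpha=\alpha_1+i\alpha_2$. Hence \eqref{eq:D2} holds there. By compactness, for some $h\in(0,1/2)$ the Jacobian bounds of Assumption \ref{ass} hold on $\{|z|\le h\}$ with $L=1+\delta$ and $\sigma=1-2\delta$.

Let $P_\delta=A_\delta(4S)$, $\CC=[-\rho,\rho]^{n-1}\times[-h,h]$ and:
\begin{align*}
F_u(x,z)=(P_\delta u,-H_\delta(4S))+G(x-P_\delta u,z).
\end{align*}
This map vanishes at $((P_\delta-4S)u,0)$. For $\|x-P_\delta u\|>R+\delta$ it equals $F_0(x,z)=(x,z+a-H_\delta(4S))$. As $\delta\to0$, we have $P_\delta\to P$ and $H_\delta(4S)\to0$. So, for small $\delta$ and after normalization, the zero is feasible and within distance $\rho$ of $x_0$, and $\|F_0\|\ge1$ on $\CC$. Moreover, $P_\delta/(R+\delta)\ge(\rho/\rho_*)^{1/10}$. Lemma \ref{lem:hide} with $n'=n-1$ completes the proof.
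\end{proof}

\medskip
\noindent The proof remains valid if a query returns the germ of $F$, so higher derivatives do not help. In the square case the constraint is essential, since without it the dimension-free bound of \cite{Nes} applies. The next result shows that the exponent $n\log(\rho/\rho_*)$ has the right order.

\begin{theorem}\label{th:multi}
Let $\rho\ge\rho_*$, $n\ge2$ and $\epsilon\in(0,0.1]$. Then MPG-N with $M_k=10$ and random restarts reaches accuracy $\epsilon$ on $\mathcal P(n,m,\rho)$ with a number of queries of order:
\begin{align*}
n^2(\rho/\rho_*)^n\big(\log n+\log\log(1/\epsilon)\big).
\end{align*}
\end{theorem}
\begin{proof}
Let $r=\rho_*(1-1/n)$. Make one run from $x_0$, which suffices if $\|x_0-x^*\|\le r$. Start the other runs from the projection of $x_0+t\theta$ onto $\CC$, with $\theta$ uniform on the unit sphere and $t$ uniform on $[0,\rho]$. If $\|x_0-x^*\|>r$, then by \eqref{eq:cap} the ray passes within $r$ of $x^*$ with probability at least $(r/\rho)^{n-1}/(\pi n)$. Given this, the sample is within $\rho_*/(2n)$ of the point of the ray nearest to $x^*$ with probability at least $\rho_*/(2n\rho)$. Projection does not increase the distance to $x^*$. Thus Theorem \ref{th:up} applies to each run, with $\eta=\rho_*/(2n)$, with probability at least $(\rho_*/\rho)^n/(2\pi en^2)$. Repeat a number of times equal to the reciprocal of this bound, rounded up, and return the point of least residual.
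\end{proof}

\subsection{Optimal rate inside the radius}
\noindent For $\rho<\rho_*$ the direction of the zero can only be hidden for a while. We make it the leading eigenvector of an unknown matrix $Q$, and let the algorithm see only the map:
\begin{align*}
F_Q(x)=\big(x,\;a-\tfrac12\ip{Qx}x\big).
\end{align*}
We must join $F_Q$ to the extremal path $W$ at a small depth $\tau$, with a loss in the constants of smaller order than $\tau^2$.

\begin{lemma}\label{lem:ext}
There is an absolute constant $\mu\in(0,0.1]$ with the following property. For all small $\omega>0$ and $\tau=\omega^5$, there are numbers
\begin{gather*}
a=1+\sqrt2+o(1),\qquad t_*=\rho_*+\mathcal O(\omega^{11}),\\
L=1+\mathcal O(\omega^{12}),\qquad\sigma=1-\mathcal O(\omega^{12}),
\end{gather*}
depending only on $\omega$, such that the following holds. Let $Q$ be symmetric, with $Qu=u$ for a unit vector $u$ and all other eigenvalues in $[-3\mu,-\mu]$. Then some $F:\R^n\to\R^{n+1}$ satisfies Assumption \ref{ass} on $B(0,4)$ with these $L,\sigma$ and $x^*=t_*u$, and equals $F_Q$ wherever $\ip ux\le\tau$ or $\|x\|\ge5$.
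\end{lemma}
\begin{proof}
\emph{Construction.} Let $\lambda=\sqrt{1+\tau^2}$ and $\alpha=\arctan\tau$. Let $\Lambda$ be continuous, equal to $\lambda$ on $[0,\omega]$, affine on $[\omega,2\omega]$ and equal to $1$ afterwards. Put $\varphi(s)=\int_0^s1/\Lambda$, and define real functions $X,Z$, vanishing at $0$, by:
\begin{align*}
X'+iZ'=\Lambda\,e^{-i\alpha}\,W(\alpha+\varphi).
\end{align*}
The right side equals $\Lambda e^{i\varphi}$ while $q:=\alpha+\varphi-\pi/2\le0$, and $(\tau-q+i(1+\tau q))/\lambda$ afterwards. Consequently, on $[0,4]$ the function $Z$ is of exact order $s^2$, and:
\begin{equation}\label{eq:XZ}
\begin{gathered}
X'^2+Z'^2\ge\Lambda^2,\qquad X'<0\Rightarrow Z'\ge1,\\
X''\le0,\qquad X''^2+Z''^2=1+\Lambda'^2=1+\mathcal O(\omega^{18}).
\end{gathered}
\end{equation}
Write $x=(\tau+s)u+y$ with $y\perp u$, and let $g=-Qy$. Define:
\begin{align*}
T=\frac{(u,-\tau)}\lambda,\qquad\nu(y)=\frac{(g-\tau u,-1)}{\sqrt{\lambda^2+\|g\|^2}}.
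\end{align*}
Set $F=F_Q$ for $s\le0$, and for $s\ge0$:
\begin{align*}
F(x)=F_Q(\tau u+y)+\big(X(s)+\omega^6s^2\|y\|^2\big)T+Z(s)\nu(y).
\end{align*}
The values and Jacobians match at $s=0$. The map $F_Q$ satisfies both Jacobian bounds with constant one, so we consider $s>0$ and $\|x\|\le4$.

Fix a unit direction $\gamma u+v$ with $v\perp u$, and let $\bar v=(v,\ip gv)$. The unit vector $\nu$ is orthogonal to $T$ and $\bar v$. Its derivative $\nu_v$ along $v$ is orthogonal to $T$ and $\nu$, and:
\begin{align*}
\ip{\bar v}{\nu_v}=\frac{-\ip{Qv}v}{\sqrt{\lambda^2+\|g\|^2}}\ge\frac\mu2\|v\|^2.
\end{align*}
Also $\|\nu_v\|=\mathcal O(\mu\|v\|)$ and $\|\nu_{vv}\|=\mathcal O(\mu^2\|v\|^2)$, with absolute constants.

\emph{Lipschitz constant.} The second derivative in the chosen direction is $\gamma^2B_1+2\gamma Z'\nu_v+B_2+8\omega^6\gamma s\ip yvT$, where:
\begin{align*}
B_1&=(X''+2\omega^6\|y\|^2)T+Z''\nu,\\
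B_2&=(0,-\ip{Qv}v)+2\omega^6s^2\|v\|^2T+Z\nu_{vv}.
\end{align*}
By \eqref{eq:XZ}, and in particular by $X''\le0$, we have $\|B_1\|\le1+\mathcal O(\omega^{12})$. Fix $\mu$ so small that $\|2Z'\nu_v\|\le\|v\|/2$ and $\|B_2\|\le\|v\|^2/4$ for all small $\omega$. Since $B_1\perp\nu_v$, the sum of the first two terms has norm at most $\gamma^2+\|v\|^2/8+\mathcal O(\omega^{12})$. The whole derivative thus has norm at most:
\begin{align*}
1-\tfrac58\|v\|^2+\mathcal O(\omega^6\|v\|+\omega^{12})\le1+\mathcal O(\omega^{12}).
\end{align*}

\emph{Nondegeneracy.} Let $\xi_0=X'+2\omega^6s\|y\|^2$ and $\xi=\gamma\xi_0+2\omega^6s^2\ip yv$. The first derivative is $\xi T+\gamma Z'\nu+\bar v+Z\nu_v$. Its squared norm is at least:
\begin{align*}
&\xi^2+\gamma^2Z'^2+\|v\|^2+\tfrac\mu2Z\|v\|^2\\
&\quad+\Big[\ip gv^2-\tfrac{2\tau}\lambda\xi\ip gv+\tfrac\mu2Z\|v\|^2\Big].
\end{align*}
Completing the square with the first or the last term shows that the bracket is at least $-\vartheta\xi^2$, where:
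\begin{align*}
\vartheta=\min\Big(\frac{\tau^2}{\lambda^2},\frac{2\tau^2\|g\|^2}{\mu Z}\Big).
\end{align*}
Replacing $\xi^2$ by $\gamma^2\xi_0^2$ costs $\mathcal O(\omega^6s^2\|v\|)$, which is at most $\frac\mu2Z\|v\|^2+\mathcal O(\omega^{12})$. Hence the squared norm is at least:
\begin{align*}
\|v\|^2+\gamma^2\big((1-\vartheta)\xi_0^2+Z'^2\big)-\mathcal O(\omega^{12}).
\end{align*}
By \eqref{eq:XZ}, the coefficient of $\gamma^2$ is at least one in each of the following cases:
\begin{itemize}
\item If $X'<0$, then $Z'\ge1$.
\item If $s\le\omega$, then $\xi_0\ge X'\ge0$, $\Lambda=\lambda$ and $1-\vartheta\ge\lambda^{-2}$.
\item If $s>\omega$ and $X'\ge0$, then $\vartheta\xi_0=\mathcal O(\omega^8\|y\|^2)\le2\omega^6s\|y\|^2$. Thus $\sqrt{1-\vartheta}\,\xi_0\ge(1-\vartheta)\xi_0\ge X'$.
\end{itemize}

\emph{The zero.} For $y=0$, the value of $F$ lies in the plane spanned by $(u,0)$ and $(0,-1)$, which we identify with $1$ and $i$. Then $T=e^{i\alpha}$ and $\nu(0)=ie^{i\alpha}$, so:
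\begin{align*}
F=\tau-i\Big(a-\frac{\tau^2}2\Big)+\int_0^s\Lambda\,W(\alpha+\varphi).
\end{align*}
The quantities $\int(\Lambda-1)$, $\varphi(s)-s$, $\alpha-\tau$ and $\Phi(\tau)-\tau$ are all $\mathcal O(\omega^{11})$. Hence $\Re F=\Phi(\tau+s)+\mathcal O(\omega^{11})$. Since $\Phi'(\rho_*)=-\sqrt2$, the real part vanishes at some $\tau+s=t_*=\rho_*+\mathcal O(\omega^{11})$. Choose $a$ so that the imaginary part vanishes there too. Then $a\to\Im\int_0^{\rho_*}W=1+\sqrt2$ as $\omega\to0$.

Finally, multiply $F-F_Q$ by a smooth cutoff equal to $1$ on $B(0,4)$ and to $0$ for $\|x\|\ge5$.
\end{proof}

\begin{theorem}\label{th:log}
There is an absolute constant $c_0>0$ such that, for $\eta,\epsilon\in(0,c_0)$ and $m>n\ge\log(1/\eta)$, every deterministic algorithm that reaches accuracy $\epsilon$ on $\mathcal P(n,m,\rho_*-\eta)$ makes, in the worst case, at least
\begin{align*}
c_0\big(\log(1/\eta)+\log\log(1/\epsilon)\big)
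\end{align*}
queries.
\end{theorem}
\begin{proof}
It suffices to take $m=n+1$ and to obtain each term separately.

\emph{The first term.} We use Nemirovsky's resisting oracle \cite{Nem}. Let $\theta=\mu/3$, and let $N$ be the largest integer such that $k=22(N+1)$ satisfies $\theta^{2k}\ge4\eta$. Then $N$ is of order $\log(1/\eta)$ and $n\ge2k$. Let $Q_0$ be the symmetric tridiagonal $k\times k$ matrix with off-diagonal entries $\beta=\theta(1+2\mu)$ and diagonal:
\begin{align*}
(-2\mu,\,-2\mu-\beta\theta,\,\ldots,\,-2\mu-\beta\theta,\,1-\beta\theta).
\end{align*}
Then $Q_0w=w$ for $w=(\theta^{k-1},\ldots,\theta,1)$. Moreover, $Q_0$ is within $\beta(2+\theta)\le\mu$ of $\text{diag}(-2\mu,\ldots,-2\mu,1)$, so its other eigenvalues lie in $[-3\mu,-\mu]$. For a matrix $V$ with orthonormal columns $v_1,\ldots,v_k\in\R^n$, put:
\begin{align*}
Q=-2\mu I+V(Q_0+2\mu I)V^T,\qquad u=Vw/\|w\|.
\end{align*}
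Let $F$ be given by Lemma \ref{lem:ext} with $\tau=5\theta^{21(N+1)}$, and let $\CC=B(0,4)$. Fix $v_1$, and take $x_0=u_1v_1$ with $u_1=\theta^{k-1}/\|w\|\ge\theta^k$. Then:
\begin{align*}
\|x_0-x^*\|^2=t_*^2-(2t_*-1)u_1^2\le t_*^2-4\theta^{2k},
\end{align*}
so $\|x_0-x^*\|\le t_*-\theta^{2k}/2$. Since $\omega^{11}=\mathcal O(\theta^{46.2(N+1)})=o(\theta^{2k})$, for small $\eta$ we obtain:
\begin{align*}
(L/\sigma)\|x_0-x^*\|\le\rho_*-\theta^{2k}/4\le\rho_*-\eta.
\end{align*}
Thus, after a normalization independent of $V$, the instance belongs to $\mathcal P(n,m,\rho_*-\eta)$.

Let $z_1,\ldots,z_N$ be the queries and $z_{N+1}\in\CC$ the output. When $z_j$ is announced, choose $v_{j+1}$ orthogonal to $v_1,\ldots,v_j$ and $z_1,\ldots,z_j$. At the end, choose the remaining columns orthogonal to all these points. Then $V^Tz_j$ is supported on the first $j$ coordinates, so $Qz_j$ is determined by $v_1,\ldots,v_{j+1}$. We can therefore answer the $j$th query with the value and Jacobian of $F_Q$. Further, $|\ip u{z_j}|\le\theta^{k-j}\|z_j\|\le\tau\|z_j\|/5$, so these answers are correct for $F$. At the output, $\ip{Qz_{N+1}}{z_{N+1}}\le\tau^2$ and $\|F(z_{N+1})\|\ge a-\tau^2/2>2$. Hence $N$ queries are not enough.

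\emph{The second term.} Take $\CC=\R^n$, $x_0=0$ and $F(x)=(h(x^{(1)}),x^{(2)},\ldots,x^{(n)},0)$. We maintain an interval $I=[z-\delta,z+\delta]$ on which $h(t)=2(t-z)$, and which contains the first coordinate of no earlier query. Initially $h(t)=2t$ and $I=[-1,1]$.

There is a $C^1$ piecewise quadratic $\psi$, supported in $I$ and equal to $\delta^2/16$ on its middle half, with $|\psi'|\le1/4$ and $|\psi''|\le1$. The functions $h\pm\psi$ vanish at $z\mp\delta^2/32$, and the intervals of half-length $\delta^2/64$ around these two zeros are disjoint. Given a new query, choose a sign whose interval misses its first coordinate, update $h$ and $I$, and then answer. The bounds $h'\ge1$ and $|h''|\le1$ persist, as do all earlier answers, and the zero stays in $[-1,1]$. Treating the output as query $N+1$, its residual is at least $64^{1-2^{N+1}}$. This forces $N\ge\log_2\log(1/\epsilon)-\mathcal O(1)$.
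\end{proof}

\section{Power flow analysis}\label{sec:pf}
\noindent The model in \cite{NTN} prescribes the active and reactive injections at every bus, and the unknown magnitudes and angles lie in a box. Once a reference angle is fixed, it has $m=n+1$, the same format as Lemma \ref{lem:bump}. Theorem \ref{th:up} applies on any box that contains a solution and on which the Jacobian has full column rank. Theorem \ref{th:exp} shows that a dimension-free guarantee from farther away must use more about the network than $L$ and $\sigma$. We do not claim that the hard maps of Section \ref{sec:low} come from networks.

A two-bus example shows that little room is left in the constant even for power flow maps. Join two buses by a line of admittance $y\neq0$, hold both magnitudes at one, and let the angle difference $\theta$ be the only unknown. The injections are $\bar y(1-e^{\pm i\theta})$, so $\sigma=L=\sqrt2|y|$ and:
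\begin{align*}
\|F(\theta)\|=2\sqrt2\,|y|\,\big|\sin((\theta-\theta^*)/2)\big|.
\end{align*}
Theorem \ref{th:up} gives convergence from any angle error below $\rho_*$, about $171^\circ$. At an error of $180^\circ$ the method does not move.

\section{Conclusion}
\noindent For solvable systems whose Jacobian is Lipschitz and uniformly injective on a convex set, the worst-case number of evaluations changes from dimension-free to exponential at the initial distance $(\pi/2+\sqrt2)\sigma/L$. MPG-N with $M=10L$ converges from every smaller distance, and for overdetermined systems of large enough dimension its iteration count is optimal among deterministic algorithms using $F$ and $J$. We have not determined whether the full radius is kept for $L\le M<10L$, or whether Theorem \ref{th:log} extends to randomized algorithms.

\end{document}
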